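# How Many Regressors Can Hide Serial Correlation in Linear Regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual tests for serial correlation have been proposed for arbitrary design matrices with many regressors. We ask how many regressors a design needs in order to make autoregressive errors look like white noise to every such test. With $n$ observations and $p$ regressors, the threshold for hiding all stationary AR(1) alternatives is
$$n-p\sim\frac{16G}{\pi}\,\frac{n}{\log n},$$
where $G$ is Catalan's constant. With fewer residual degrees of freedom, one sequence of designs hides them all. With more, a portmanteau test detects a set of alternatives of positive measure under every design. We find the threshold for every compact interval of autoregressive parameters. When $p/n\to c<1$, at most $2\lfloor 1/(1-c)\rfloor-2$ parameter values can be hidden, and this bound is asymptotically sharp as $c\to1$. The results follow from a new estimate for simultaneous compressions of AR(1) covariance matrices.

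## 1. Introduction

Checking the errors for serial correlation is a routine part of regression analysis. Consider the model
$$Y=X\beta+\varepsilon,$$
where $X$ is a nonrandom $n\times p$ matrix of rank $p<n$. Diagnostics are computed from the least squares residuals $e=R\varepsilon$, where $R=I_n-X(X'X)^{-1}X'$ is the residual maker matrix. The error covariance $\Sigma$ enters the covariance of the residuals only through $R\Sigma R$. If this matrix is close to a multiple of $R$, correlated errors produce residuals that look like those of white noise.

The classical tests are due to Durbin and Watson [7] and Box and Pierce [3]. Yin [17] expressed the means and covariances of the residual autocovariances in terms of $R$, and proposed tests for general designs with $p/n\to c\in[0,1)$. His simulations suggest that the tests work when $n-p$ is not too small. This raises a question: if nothing is assumed about the design, how large must $n-p$ be for serial correlation to remain visible in the residuals?

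Particular designs are known to harm particular tests. Krämer [12] and Martellosio [14] showed that, for fixed $n$, power can vanish as the correlation approaches its boundary. The closest statistical work is that of Preinerstorfer and Pötscher [15, Section 2.3], who characterized when invariant tests cannot distinguish the null hypothesis from the alternative at all. Chen [4] studies exact identification of covariances from residual moments. To our knowledge, the number of regressors needed to hide a family of alternatives asymptotically has not been determined.

The present paper determines it for AR(1) errors. Section 2 gives the statistical results, and Section 3 evaluates the threshold in two standard cases. Section 4 proves the underlying theorems on matrix compressions.

## 2. Detection of serial correlation under an arbitrary design

### 2.1. Notation

Put $d=n-p$. Every orthogonal projection of rank $d$ is the residual maker of some design. We assume that
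$$\varepsilon=\sigma\Sigma_\rho^{1/2}\epsilon,\qquad \Sigma_\rho=(\rho^{|i-j|})_{n\times n},\qquad |\rho|<1,\quad\sigma>0.$$
The entries of $\epsilon$ are independent, with mean zero, variance one and fourth moments at most $M_4$. The null hypothesis is $\rho=0$, with $\sigma$ unknown.

In each argument below, $|\rho|\le r$ for a fixed $r<1$. The eigenvalues of $\Sigma_\rho$ then lie in $[\frac{1-r}{1+r},\frac{1+r}{1-r}]$. Constants $C$ may change from line to line, but never depend on $n$ or on the design.

A *residual test* is a function of $(e,X)$ with values in $[0,1]$. A sequence of designs *hides* a set $J$ of parameters if, for Gaussian errors, the power of a residual test exceeds its size by at most $o(1)$, uniformly over tests, $\rho\in J$ and $\sigma>0$.

For a symmetric matrix $S$, define
$$S^\circ=RSR-\frac{\operatorname{tr}RS}{d}R,\qquad D_R(S)=\|S^\circ\|_F=\min_\lambda\|R(S-\lambda I_n)R\|_F ,$$
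and write $\Delta(\rho)=D_R(\Sigma_\rho)$. The function $D_R$ is a seminorm. The last formula shows that it does not increase when $R$ is replaced by a subprojection, that is, a projection onto a subspace of its range.

### 2.2. A portmanteau test

As in [17], let $P_\tau$ have ones where $i-j=\tau$ and zeros elsewhere, and put $\gamma_\tau=e'P_\tau e$ and $m_\tau=\operatorname{tr}P_\tau R$. Throughout, $q=\lceil\log^2n\rceil$. For lags $1,\dots,q$, set
$$\hat r_\tau=\frac{\gamma_\tau}{\gamma_0}-\frac{m_\tau}{d},\qquad
V_{\tau_1\tau_2}=\operatorname{tr}P_{\tau_1}RP_{\tau_2}R+\operatorname{tr}P_{\tau_1}RP_{\tau_2}'R-\frac{2m_{\tau_1}m_{\tau_2}}d .$$
The matrix $V$ can be singular. For example, a dummy variable for every second observation makes $\gamma_1$ identically zero. We therefore use the Moore–Penrose inverse and define
$$W=d^2\,\hat r'V^+\hat r,$$
with $W=0$ if $\gamma_0=0$. The *$W$-test* rejects when $W>\log^3n$.

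**Lemma 2.1.** *The following hold uniformly over designs and $|\rho|\le r$.*

*(a) For Gaussian errors, the power of any residual test is at most its size plus $C\Delta(\rho)$.*

*(b) If $d\to\infty$, the size of the $W$-test tends to zero, and its power tends to one on $\{\rho:\Delta(\rho)\ge\log^2n\}$.*

*Proof.* (a) Let the columns of $U$ be an orthonormal basis of the range of $R$, and let $\lambda=\operatorname{tr}(R\Sigma_\rho)/d$. The eigenvalues $l_i$ of $U'\Sigma_\rho U/\lambda$ lie in $[C^{-1},C]$. The Kullback–Leibler divergence of the law of $U'e$ from the null law $N(0,\sigma^2\lambda I_d)$ is
$$\tfrac12\sum_i(l_i-1-\log l_i)\le C\Delta(\rho)^2 .$$
Pinsker's inequality gives the claim.

(b) Take $\sigma=1$ and put $M_\tau=\frac12(P_\tau+P_\tau')^\circ$. Then $\hat r_\tau=e'M_\tau e/\gamma_0$ and $V_{\tau_1\tau_2}=2\operatorname{tr}M_{\tau_1}M_{\tau_2}$. Hence, if $\{Z_i\}$ is a Frobenius-orthonormal basis of the span of $M_1,\dots,M_q$,
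$$W=\frac{d^2}{2\gamma_0^2}\sum_i(e'Z_ie)^2 .$$
We have $\operatorname{Var}(\epsilon'S\epsilon)\le C\|S\|_F^2$ for every symmetric $S$. Thus $C^{-1}\le\gamma_0/d\le C$ with probability tending to one, and the vector $(e'Z_ie)_i$ is within $O_P(\sqrt q)$ of its mean.

That mean is $(\operatorname{tr}Z_i\Sigma_\rho^\circ)_i$. It vanishes when $\rho=0$, so in that case $W=O_P(q)$. In general,
$$\Sigma_\rho^\circ=2\sum_{\tau\ge1}\rho^\tau M_\tau,\qquad \|M_\tau\|_F\le\sqrt d, \tag{2.1}$$
so the mean has length at least $\Delta(\rho)-C\sqrt n\,r^q$. If $\Delta(\rho)\ge\log^2n$, then $W\ge C^{-1}\log^4n$ with probability tending to one. ∎

### 2.3. Hiding given values of the correlation

We begin with the asymptotic regime of [17].

**Theorem 2.2.** *Suppose $p/n\to c\in[0,1)$.*

*(i) No sequence of designs hides more than $2\lfloor1/(1-c)\rfloor-2$ nonzero values of $\rho$. If $c<1/2$, the $W$-test is consistent against every $\rho\neq0$ under every sequence of designs.*

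*(ii) If $c>1/2$, any one prescribed value can be hidden.*

*(iii) For each $\eta>0$ and all $c$ sufficiently close to one, any prescribed set of at most $(2-\eta)/(1-c)$ values can be hidden.*

*Proof.* Take any $2\lfloor1/(1-c)\rfloor-1$ distinct nonzero values. By Theorem 4.2(a) below, for each large $n$ one of them has $\Delta(\rho)\ge\log^2n$. Lemma 2.1(b) then gives (i). Theorem 4.2(b) and Lemma 2.1(a) give (iii).

Part (ii) uses a classical construction [5, 8]. Order the eigenvectors of $\Sigma_\rho$ by eigenvalue, and let $\lambda$ be a median eigenvalue. For each $i\le d\le n/2$, choose a unit vector with Rayleigh quotient $\lambda$ in the span of eigenvectors $i$ and $n+1-i$. The projection onto these $d$ vectors has $\Delta(\rho)=0$. ∎

### 2.4. Hiding an interval of correlations

Let $J=[\rho_1,\rho_2]$ with $-1<\rho_1<\rho_2<1$. Write $s=2\rho/(1+\rho^2)$, which is increasing in $\rho$, and let $s_1,s_2$ be its values at the endpoints of $J$. For $x,y\in[-1,1]$, define
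$$\zeta(x)=\sqrt{\frac{1-s_1x}{1-s_2x}},\qquad g(x,y)=\log\left|\frac{\zeta(x)+\zeta(y)}{\zeta(x)-\zeta(y)}\right|,$$
and put
$$\Gamma(J)=\max_{-1\le x\le1}\frac1\pi\int_0^\pi g(x,\cos\omega)\,d\omega . \tag{2.2}$$
Here $g$ is the Green function of the Riemann sphere slit along $\{1/s:s_1\le s\le s_2\}$. The integral is continuous in $x$, because $g(x,y)+\log|x-y|$ is continuous and $\int_0^\pi\log|x-\cos\omega|\,d\omega=-\pi\log2$.

Our main result is the following.

**Theorem 2.3.** *Suppose $(n-p)(\log n)/n\to K\in[0,\infty]$.*

*(i) If $K<4\Gamma(J)$, some sequence of designs hides $J$.*

*(ii) If $K>4\Gamma(J)$, then under every sequence of designs the $W$-test has size tending to zero. Its power tends to one uniformly on sets $J_n\subset J$ whose Lebesgue measures are bounded away from zero for large $n$.*

*Proof.* Choose $K'$ strictly between $K$ and $4\Gamma(J)$, and let $d'=\lceil K'n/\log n\rceil$.

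(i) By Theorem 4.1 below, there are projections $R'$ of rank $d'\ge d$ with
$$\max_{\rho\in J}D_{R'}(\Sigma_\rho)^2\le n^{1-4\Gamma(J)/K'+o(1)}+n^{-1+o(1)}\to0 .$$
Take a subprojection of rank $d$ and apply Lemma 2.1(a).

(ii) Now $d'\le d$. Apply the lower bound in Theorem 4.1 to a subprojection of rank $d'$. There is $a>0$ such that, for large $n$ and every design, $\Delta(\rho_0)\ge n^a$ at some $\rho_0\in J$.

Put $Z=\Sigma_{\rho_0}^\circ/\Delta(\rho_0)$. By (2.1), there is a polynomial $Q$ of degree at most $k=\lceil C\log n\rceil$ that is within $1$ of $\operatorname{tr}Z\Sigma_\rho^\circ$ on $J$. Thus $|Q|\le\Delta+1$ on $J$, and $Q(\rho_0)\ge n^a-1$.

Let $J_n=\{\rho\in J:\Delta(\rho)\ge\log^2n\}$ and $v=|J_n|/|J|$. If $v<1$, the Remez inequality [2, Section 5.1] gives
$$\max_J|Q|\le\Big(\frac{1+\sqrt v}{1-\sqrt v}\Big)^k\sup_{J\setminus J_n}|Q| .$$
The left side is at least $n^a-1$, and the supremum is at most $\log^2n+1$. So $v$ is bounded away from zero, and Lemma 2.1(b) finishes the proof. ∎

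## 3. Evaluation of the threshold

We now evaluate the constant for two-sided and one-sided alternatives. Let $G=\sum_{k\ge0}(-1)^k(2k+1)^{-2}$ be Catalan's constant.

**Corollary 3.1.** *Suppose $(n-p)(\log n)/n\to K$.*

*(i) If $K<16G/\pi\approx4.665$, one sequence of designs hides every compact subset of $(-1,1)$.*

*(ii) If $K>16G/\pi$, then for every sequence of designs there is a set of positive measure in $(-1,1)$ none of whose points is hidden.*

*The same statements hold for $[0,1)$ with the threshold $32G/\pi\approx9.330$.*

*Proof.* Put $u=\log\zeta$. Then
$$g(x,y)=\log\coth\frac{|u(x)-u(y)|}2,\qquad u'(x)=\frac12\Big(\frac{s_2}{1-s_2x}-\frac{s_1}{1-s_1x}\Big)>0. \tag{3.1}$$
As $J$ grows, $u'$ increases, so the integral in (2.2) decreases. For a decreasing family of continuous functions on $[-1,1]$, the maxima converge to the maximum of the limit.

For $J=[-r,r]$ and $r\uparrow1$, we have $\zeta(\cos\alpha)\to\cot(\alpha/2)$. Therefore
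$$g(\cos\alpha,\cos\omega)\downarrow\log\left|\frac{\sin\frac{\alpha+\omega}2}{\sin\frac{\alpha-\omega}2}\right|=2\sum_{k\ge1}\frac{\sin k\alpha\,\sin k\omega}k .$$
The mean over $\omega\in[0,\pi]$ is $\frac4\pi\sum_{k\text{ odd}}k^{-2}\sin k\alpha$. Its derivative is $\frac2\pi\log\cot(\alpha/2)$, so it is largest at $\alpha=\pi/2$. Hence $\Gamma([-r,r])\downarrow4G/\pi$.

For $J=[0,r]$, the limiting kernel is
$$\log\left|\frac{\sin\frac\alpha2+\sin\frac\omega2}{\sin\frac\alpha2-\sin\frac\omega2}\right|=4\sum_{k\text{ odd}}\frac{\sin\frac{k\alpha}2\,\sin\frac{k\omega}2}k .$$
Its mean is $\frac8\pi\sum_{k\text{ odd}}k^{-2}\sin(k\alpha/2)$, which is largest at $\alpha=\pi$. Hence $\Gamma([0,r])\downarrow8G/\pi$.

Below the threshold, the proof of Theorem 2.3(i) gives, for each $r$, designs with $\max_J\Delta\to0$. Let $r$ tend to one slowly with $n$.

Above the threshold, Theorem 2.3(ii) applies for some $r<1$. The set $\limsup_nJ_n$ has positive measure, and the $W$-test detects each of its points along a subsequence. ∎

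For comparison, the obvious way to weaken the correlation is to dummy out all but every $m$-th observation. This gives $\Delta(\rho)^2\asymp d\rho^{2m}$, and hence the threshold $K=2\log(1/|\rho|)$, which tends to zero as $|\rho|\to1$. That construction cannot hide all stationary AR(1) alternatives for any $K>0$.

## 4. General theorems on simultaneous compressions

### 4.1. A brief review of scalar compressions

The scalars $\lambda$ for which $RSR=\lambda R$ has a solution of rank $d$ form the rank-$d$ numerical range of $S$. For one Hermitian matrix, this set is determined by interlacing [5, 8]. For several matrices, see Li and Poon [13].

Knill, Laflamme and Viola [11] construct such projections by dividing a common eigenbasis into groups with equal weighted averages. For $k$ commuting matrices, Tverberg's theorem then gives rank about $n/(k+1)$. We use their grouping idea, but choose the groups to be the nodes of quadrature rules. For AR(1) covariances and large $k$ this doubles the rank, and we show that no projection does asymptotically better.

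The quadrature rules are the measures of Clark [6], also known as Szegő rules [10]. The use of Green functions comes from the rational approximation of Markov functions [9]. Our lower bounds adapt the classical separation argument for zeros of orthogonal polynomials [16, Chapter III]. A related constraint on Ritz values is used in [1].

### 4.2. Assumptions and results

In both theorems, the minimum is over all orthogonal projections $R$ of rank $d$ in $\mathbb R^n$.

**Theorem 4.1.** *Let $J$ be as in Section 2.4, and write $\Gamma=\Gamma(J)$. Suppose that $m=n/d\to\infty$ and $m=O(\log n)$. Then*
$$e^{-(4\Gamma+o(1))m}\le\min_R\max_{\rho\in J}\frac{D_R(\Sigma_\rho)^2}{d}\le e^{-(4\Gamma-o(1))m}+n^{-2+o(1)} .$$

**Theorem 4.2.** *Suppose that $d/n\to\theta\in(0,1]$, and let $\mathcal F$ be a fixed finite subset of $(-1,1)\setminus\{0\}$.*

*(a) If $|\mathcal F|\ge2\lfloor1/\theta\rfloor-1$, then $\liminf_n n^{-1}\min_R\max_{\rho\in\mathcal F}D_R(\Sigma_\rho)^2>0$.*

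*(b) For each $\eta>0$ there is $\theta_0>0$ such that, if $\theta<\theta_0$ and $|\mathcal F|\le(2-\eta)/\theta$, then $\min_R\max_{\rho\in\mathcal F}D_R(\Sigma_\rho)\to0$.*

### 4.3. Proof of Theorem 4.1

The proof has five steps. The first is a reduction, the second proves the lower bound, and the last three construct the projection.

#### Step 1: Reduction to commuting matrices

The matrix $A=(P_1+P_1')/2$ has eigenvalues $\cos\frac{j\pi}{n+1}$ and orthonormal eigenvectors $\phi_j$, for $1\le j\le n$. Its limiting spectral distribution $\mu$ is the law of $\cos\omega$ with $\omega$ uniform on $[0,\pi]$. Put
$$f_\rho(x)=\frac{1-\rho^2}{1+\rho^2-2\rho x}=\frac{\sqrt{1-s^2}}{1-sx}.$$
Let $E=\operatorname{diag}(1,0,\dots,0,1)$. The identity $(1-\rho^2)\Sigma_\rho^{-1}=(1+\rho^2)I_n-2\rho A-\rho^2E$ gives
$$\Sigma_\rho-f_\rho(A)=\frac{\rho^2}{1-\rho^2}\,\Sigma_\rho Ef_\rho(A). \tag{4.1}$$
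This matrix has bounded Frobenius norm.

Every projection of rank $d>2q$ has a subprojection $R'$ of rank $d-2q$ whose range vanishes in the first $q$ and last $q$ coordinates. For it, $\|R'\Sigma_\rho E\|_F\le Cr^q$, so
$$|D_{R'}(\Sigma_\rho)-D_{R'}(f_\rho(A))|\le Cr^q . \tag{4.2}$$
The error is smaller than every power of $1/n$, and $q=o(d)$. It therefore suffices to prove both bounds with $f_\rho(A)$ in place of $\Sigma_\rho$. We then apply the lower bound at rank $d-2q$ and the upper bound at rank $d+2q$.

#### Step 2: The lower bound

Fix $R$ and $\delta\in(0,1/4)$. Constants may now depend on $\delta$. For a nonzero projection $\Pi$, define a probability measure on the spectrum of $A$ by
$$\nu_\Pi(f)=\frac{\operatorname{tr}\Pi f(A)}{\operatorname{tr}\Pi}.$$
Write $\nu=\nu_R$. Each atom of $\nu$ has mass at most $1/d$.

**Lemma 4.3.** *If a set $I$ contains at most $(1-\delta)d$ eigenvalues of $A$, there is a probability measure $\nu'$ on $[-1,1]\setminus I$ such that, for every real function $f$,*
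$$|\nu'(f)-\nu(f)|\le D_R(f(A))/\sqrt{\delta d}.$$

*Proof.* Let $\Pi$ project onto the vectors in the range of $R$ that are orthogonal to all eigenvectors with eigenvalues in $I$. Then $\operatorname{tr}\Pi\ge\delta d$, and $\nu'=\nu_\Pi$ gives no mass to $I$. Also,
$$\nu'(f)-\nu(f)=\operatorname{tr}(\Pi f(A)^\circ)/\operatorname{tr}\Pi .$$
Apply the Cauchy–Schwarz inequality. ∎

Put
$$\bar D=d^{-1/2}\max_{\rho\in J}D_R(f_\rho(A)),\qquad h(x)=\{(1-s_1x)(1-s_2x)\}^{-1/2}.$$
Call $F$ *admissible* if it is a real rational function of $\zeta$ with $|F|\le1$ on $\operatorname{Re}\zeta>0$. We also regard $F$ as a function of $x$, through $\zeta=\zeta(x)$. Poisson's formula for the half-plane gives
$$h(x)F(\zeta(x))=\frac2\pi\int_0^{\pi/2}\frac{\operatorname{Re}F(i\tan\varphi)}{1-(s_1\cos^2\varphi+s_2\sin^2\varphi)x}\,d\varphi .$$
Thus $hF$ is a signed mixture of the functions $f_\rho$, $\rho\in J$, with total mass at most $C$ in absolute value. In the situation of Lemma 4.3, it follows that
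$$|\nu'(hF)-\nu(hF)|\le C\bar D\qquad\text{for every admissible }F. \tag{4.3}$$

For real $a_1,\dots,a_j$, consider the admissible function
$$B=\prod_{k=1}^j\frac{\zeta-e^{a_k}}{\zeta+e^{a_k}}=\prod_{k=1}^j\tanh\frac{u(x)-a_k}2,$$
and let $\mathcal E_j$ be the infimum of $\nu(hB^2)$ over $a_1,\dots,a_j$. Moving $a_k$ to the nearest point of $u([-1,1])$ does not increase $|B|$ on $[-1,1]$. So the infimum is attained, at points $a_k=u(\cos\alpha_k)$ with $\alpha_k\in[0,\pi]$. Also, $\mathcal E_n=0$.

For $\omega,\alpha\in[0,\pi]$ we have $|\cos\omega-\cos\alpha|\ge2(\omega-\alpha)^2/\pi^2$. Together with (3.1), this gives
$$\Big|\tanh\frac{u(\cos\omega)-u(\cos\alpha)}2\Big|\ge C^{-1}(\omega-\alpha)^2. \tag{4.4}$$

**Lemma 4.4.** *There is a constant $C_1$ with the following property for large $n$. If $j\ge2$ and two of the minimizing angles for $\mathcal E_j$ are at most $(1-2\delta)\pi/m$ apart, then $\mathcal E_{j-2}\le C_1m^8\bar D$.*

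*Proof.* Write the two corresponding parameters as $a\pm t$, and let $B_0$ be the product of the other factors. With $H=\cosh(u-a)$ and $\lambda=\cosh t$,
$$B=B_0\,\frac{H-\lambda}{H+\lambda}.$$
Increasing $\lambda$ cannot decrease $\nu(hB^2)$. Taking the right derivative in $\lambda$ gives
$$\nu(hF)\le0,\qquad\text{where } F=B_0^2\,\frac{H(H-\lambda)}{(H+\lambda)^3}.$$
On $\operatorname{Re}\zeta>0$, the function $H=(\zeta e^{-a}+e^a/\zeta)/2$ has positive real part. Hence each of $1$, $|H|$ and $|H-\lambda|$ is at most $|H+\lambda|$, and $F$ is admissible.

Enlarge the interval between the two angles by $m^{-2}$ at each end, within $[0,\pi]$, and let $I$ be its image under the cosine. For large $n$, the number of eigenvalues in $I$ is at most
$$(n+1)\Big(\frac{1-2\delta}m+\frac2{\pi m^2}\Big)+1\le(1-\delta)d .$$
Outside $I$, the two factors have the same sign, so (4.4) gives $F\ge C^{-1}m^{-8}B_0^2$ there. Applying (4.3) first to $B_0^2$ and then to $F$, we obtain
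$$\mathcal E_{j-2}\le\nu(hB_0^2)\le\nu'(hB_0^2)+C\bar D\le Cm^8\nu'(hF)+C\bar D\le C_1m^8\bar D .\qquad ∎$$

Let $j\ge0$ be the least integer with $\mathcal E_j\le C_1m^8\bar D$. By Lemma 4.4 and the minimality of $j$, the minimizing angles are more than $(1-2\delta)\pi/m$ apart. In particular, $j\le2m+1$.

Only $O(n/m^2+m)=o(d)$ eigenvalues have an angle within $m^{-3}$ of some $\alpha_k$. The remaining eigenvalues therefore carry at least half of the mass of $\nu$. Let $x=\cos\omega$ be one of them.

By (3.1), the function $\alpha\mapsto g(x,\cos\alpha)$ is nonnegative and decreases as $\alpha$ moves away from $\omega$. On each side of $\omega$, order the $\alpha_k$ by their distance from $\omega$. The first has $g(x,\cos\alpha_k)\le C\log m$, by (4.4). For each later one, $g(x,\cos\alpha_k)$ is at most the mean of the function over the gap between $\alpha_k$ and its predecessor. These gaps are disjoint, so
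$$-\log|B|=\sum_kg(x,\cos\alpha_k)\le\frac{m\Gamma}{1-2\delta}+C\log m .$$
Consequently,
$$C_1m^8\bar D\ge\mathcal E_j\ge m^{-C}e^{-2m\Gamma/(1-2\delta)} .$$
This holds uniformly in $R$. Squaring and letting $\delta\to0$ proves the lower bound.

#### Step 3: A family of evenly distributed nodes

We shall build $d$ quadrature rules that almost agree on every $f_\rho$, $\rho\in J$. Each node will need its own eigenvector of $A$, so the nodes of the whole family must be spread evenly.

Fix $\delta\in(0,1/4)$. Choose $\Lambda>0$ and a positive integer $\kappa$ such that
$$\coth\Lambda\le1+\delta,\qquad 2\kappa\delta e^{-\delta}\sin(\delta/2)\ge2\pi/\delta .$$
Let $\ell$ be a large integer. Constants do not depend on $\ell$. Define
$$\Phi(z)=\prod_a\frac{z-a}{1-\bar az},$$
where $a$ runs over the points $e^{-\Lambda/\ell}e^{\pm ij\pi/\ell}$ with $\delta\le j\pi/\ell\le\pi-\delta$. There are $2N$ factors, where $(1-2\delta/\pi)\ell-1\le N\le\ell$. The function $\Phi$ has real coefficients, and $\Phi(\pm1)=1$.

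Write $\Phi(e^{i\omega})=e^{i\psi(\omega)}$ with $\psi(0)=0$. Then $\psi(\pi)=2\pi N$ and
$$\psi'(\omega)=\sum_a\frac{1-|a|^2}{|e^{i\omega}-a|^2}.$$
Call $[0,\delta/2]\cup[\pi-\delta/2,\pi]$ the *edge*. Each term of the sum is at least $1/(C\ell)$ everywhere and at most $C/\ell$ on the edge. The same sum over all $2\ell$ equally spaced points equals
$$2\ell\,\frac{1-e^{-4\Lambda}}{|e^{2i\ell\omega}-e^{-2\Lambda}|^2}\le2\ell\coth\Lambda .$$
Hence
$$C^{-1}\le\psi'\le2\ell(1+\delta)\ \text{ everywhere},\qquad \psi'\le C\ \text{ on the edge}. \tag{4.5}$$

Let $\chi_1,\dots,\chi_N$ be the solutions of $\Phi(e^{i\chi})=-1$ in $(0,\pi)$, and put $y_l=\cos\chi_l$. Their counting function is within $1$ of $\psi/2\pi$. Each term of $\psi'$ has total mass $2\pi$ on the circle and concentrates at $\arg a$ as $\ell\to\infty$. Therefore
$$\frac1\ell\sum_l\delta_{\chi_l}\longrightarrow\frac1\pi\mathbf 1_{[\delta,\pi-\delta]}(\omega)\,d\omega\quad\text{weakly}. \tag{4.6}$$

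For $t\in[0,1]$, define
$$b_t(z)=z^2\,\Phi(z)\Big(\frac{z-\tanh(\delta t/2)}{1-z\tanh(\delta t/2)}\Big)^{2\kappa}.$$
Its phase at $e^{i\omega}$ is
$$\Psi(\omega,t)=2\omega+\psi(\omega)+4\kappa\arctan\big(e^{\delta t}\tan\tfrac\omega2\big).$$
For $1\le k\le N+\kappa+1$, define the *node* $\omega_k(t)\in(0,\pi)$ by $\Psi(\omega_k(t),t)=(2k-1)\pi$. The solutions of $b_t=-1$ are exactly the points $e^{\pm i\omega_k(t)}$.

**Lemma 4.5.** *For $\ell\ge\ell_0(\delta)$ there are at most $2\ell$ nodes. They are continuous and decreasing in $t$, and lie in $[C^{-1},\pi-C^{-1}]$. For every interval $I$,*
$$\sum_k\big|\{t:\omega_k(t)\in I\}\big|\le(1+6\delta)\,\ell\,|I|/\pi .$$

*Proof.* The count is clear. By (4.5), $\partial_\omega\Psi\le2\ell(1+2\delta)$ everywhere for large $\ell$, and $\partial_\omega\Psi\le C$ on the edge. The latter bound keeps the nodes at distance at least $C^{-1}$ from $0$ and $\pi$. Next,
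$$\partial_t\Psi=\frac{2\kappa\delta}{\cosh(\delta t+\log\tan\frac\omega2)}>0,$$
so the nodes are smooth and strictly decreasing in $t$.

Fix $\omega$ and put $v=\min_t\partial_t\Psi$. Then $v\ge2\kappa\delta e^{-\delta}\sin\omega$ and $\max_t\partial_t\Psi\le e^\delta v$. So $\omega$ is a node for at most $e^\delta v/2\pi+1$ values of $t$.

Take $t$ uniform on $[0,1]$. The sum of the densities of the $\omega_k(t)$ at $\omega$ is the sum of $\partial_\omega\Psi/\partial_t\Psi$ over those values of $t$. It is therefore at most
$$\Big(\frac{e^\delta}{2\pi}+\frac1v\Big)\max_t\partial_\omega\Psi .$$
Off the edge, $v\ge2\pi/\delta$, so this is at most $(e^\delta+\delta)(1+2\delta)\ell/\pi\le(1+6\delta)\ell/\pi$. On the part of the edge visited by the nodes it is at most $C$, which is less than $\ell/\pi$ for large $\ell$. ∎

#### Step 4: The quadrature weights

The rational function $(1-b_t)/(1+b_t)$ has positive real part in the unit disc and equals $1$ at the origin. It is imaginary on the circle, away from its poles. By the Herglotz representation,
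$$\frac{1-b_t(z)}{1+b_t(z)}=\int\frac{\xi+z}{\xi-z}\,\sigma_t(d\xi),$$
where $\sigma_t$ is a probability measure on the points $e^{\pm i\omega_k(t)}$ that is invariant under conjugation.

Write $x=(z+z^{-1})/2$. Let $F$ be analytic near the unit circle with $F(z)=F(1/z)$, so that $F$ is a function of $x$. Comparing Laurent coefficients gives
$$\sigma_t(F)-\mu(F)=\frac1{2\pi i}\oint F(z)\,\frac{-2b_t(z)}{1+b_t(z)}\,\frac{dz}z, \tag{4.7}$$
where the contour is a circle of radius slightly less than one.

Let $Q$ be any nonzero real polynomial of degree at most $2N$ that is nonnegative on $[-1,1]$. Put
$$T(x)=\frac{Q(x)}{\prod_l(x-y_l)^2},\qquad w=(2+\Phi+\Phi^{-1})\,T .$$
Since $\Phi(1/z)=1/\Phi(z)$, the function $w$ is a function of $x$. On the circle, $w=|1+\Phi|^2T\ge0$. The function $w\Phi=(1+\Phi)^2T$ is analytic in the closed disc: the zeros of $(1+\Phi)^2$ cancel the poles of $T$, and $T$ is finite at $x=\infty$.

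Apply (4.7) to $F=wf_\rho$. We have
$$\frac{f_\rho}z=\frac{1-\rho^2}{(z-\rho)(1-\rho z)},$$
whose only pole in the disc is at $z=\rho$, with residue one. Hence
$$\sigma_t(wf_\rho)-\mu(wf_\rho)=\frac{-2\,(wb_t)(\rho)}{1+b_t(\rho)} .$$
For $\rho=0$ this gives $\sigma_t(w)=\mu(w)>0$. So the image $\nu_t$ of $w\sigma_t/\mu(w)$ under $z\mapsto x$ is a probability measure on the points $\cos\omega_k(t)$.

The point $z=\rho$ corresponds to $x=1/s$. Since $|b_t(\rho)|\le\rho^2$ and $|(wb_t)(\rho)|\le4|T(1/s)|$, we obtain
$$\Big|\nu_t(f_\rho)-\frac{\mu(wf_\rho)}{\mu(w)}\Big|\le\frac{8\,|T(1/s)|}{(1-\rho^2)\,\mu(w)} . \tag{4.8}$$
The centering term on the left does not depend on $t$.

#### Step 5: Completion of the proof

Suppose that $\ell\ge\ell_0(\delta)$, $\ell=o(n)$ and $(1+6\delta)\ell d\le n$. Take the nodes at the times $t_i=i/d$, $1\le i\le d$, counted with multiplicity.

For an interval $I$, each set $\{t:\omega_k(t)\in I\}$ is an interval. It contains at most $1$ plus $d$ times its length of the $t_i$. By Lemma 4.5, $I$ therefore contains at most $n|I|/\pi+2\ell$ of the chosen nodes.

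List these nodes as $\alpha_1\le\alpha_2\le\cdots$, and define
$$j_0=0,\qquad j_l=\max\{j_{l-1}+1,\ \lceil(n+1)\alpha_l/\pi\rceil\}.$$
The $j_l$ are distinct. For each $l$ there is $k\le l$ with $j_l=\lceil(n+1)\alpha_k/\pi\rceil+l-k$, and the counting bound gives $l-k+1\le n(\alpha_l-\alpha_k)/\pi+2\ell$. Thus
$$0\le j_l-(n+1)\alpha_l/\pi\le2\ell .$$
Since $\alpha_l\le\pi-C^{-1}$, we have $j_l\le n$ for large $n$. Each node $\omega_k(t_i)$ has now been assigned its own eigenvector $\phi_{j(i,k)}$, whose angle is within $2\pi\ell/n$ of the node.

Let $R$ be the projection onto the span of the orthonormal vectors
$$v_i=\sum_k\nu_{t_i}\big(\{\cos\omega_k(t_i)\}\big)^{1/2}\,\phi_{j(i,k)},\qquad 1\le i\le d .$$
Different $v_i$ use disjoint sets of eigenvectors. So the compression of $f_\rho(A)$ is diagonal in this basis, with entries $\nu_{t_i}(f_\rho)+O(\ell/n)$. By (4.8),
$$d^{-1/2}D_R(f_\rho(A))\le C\Big(\frac{|T(1/s)|}{\mu(w)}+\frac\ell n\Big). \tag{4.9}$$

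It remains to choose $T$. We take the Chebyshev–Markov fraction
$$T=\mathcal B^2+\mathcal B^{-2},\qquad \mathcal B=\prod_{l=1}^N\frac{\zeta(x)-\zeta(y_l)}{\zeta(x)+\zeta(y_l)} .$$
It is even in $\zeta$, hence rational in $x$. It is positive on $[-1,1]$, and its only poles on the Riemann sphere are double poles at the $y_l$. So it has the form required in Step 4.

For $\rho\in J$ we have $\zeta(1/s)^2=(s-s_1)/(s-s_2)\in[-\infty,0]$. Therefore $|\mathcal B|=1$ at $x=1/s$, and $|T(1/s)|\le2$.

To bound $\mu(w)$ from below, let $x_0$ attain the maximum in (2.2), and let $\eta\in(0,\Gamma)$. Choose $\delta\le\eta$ small enough, and $M$ large enough, that
$$\frac1\pi\int_\delta^{\pi-\delta}\min\{g(x_0,\cos\omega),M\}\,d\omega>\Gamma-\eta .$$
The truncated kernel is uniformly continuous on $[-1,1]^2$. By (4.6), there is a fixed interval of angles $\omega$ on which, for large $\ell$,
$$T(\cos\omega)\ge\exp\Big(2\sum_lg(\cos\omega,y_l)\Big)\ge e^{2\ell(\Gamma-\eta)} .$$
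Remove from this interval the points within $\ell^{-2}$ of some $\chi_l$. They have total length at most $2/\ell$. On the remainder, $|1+\Phi|\ge C^{-1}\ell^{-2}$, because $\psi'\ge C^{-1}$. Hence
$$\mu(w)\ge C^{-1}\ell^{-4}e^{2\ell(\Gamma-\eta)} .$$

Finally, take $\ell=\lfloor m/(1+6\delta)\rfloor$. Then (4.9) gives
$$\max_{\rho\in J}\frac{D_R(f_\rho(A))^2}d\le C\ell^8e^{-4\ell(\Gamma-\eta)}+C\frac{\ell^2}{n^2}.$$
Since $\eta$ is arbitrarily small, the upper bound follows. This proves Theorem 4.1. ∎

### 4.4. Proof of Theorem 4.2

Put $Q_0(x)=\prod_{\rho\in\mathcal F}(1-sx)$, where $s=2\rho/(1+\rho^2)$ as before. This polynomial is positive on $[-1,1]$.

(a) Let $j=\lfloor1/\theta\rfloor$. We may assume $|\mathcal F|=2j-1$. Suppose the claim fails. By (4.1), along a subsequence there are projections with $D_R(f_\rho(A))=o(\sqrt n)$ for all $\rho\in\mathcal F$. By partial fractions,
$$D_R(f(A))=o(\sqrt n)\quad\text{for every fixed } f=Q/Q_0\text{ with }\deg Q\le2j-1. \tag{4.10}$$
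Pass to a further subsequence along which $\nu_R$ converges weakly to a probability measure $\nu_\infty$. Then $\nu_\infty\le\mu/\theta$, so $\nu_\infty$ has infinite support.

Let $L$ be the orthogonal polynomial of degree $j$ for $d\nu_\infty/Q_0$. Its zeros $\xi_1<\dots<\xi_j$ cut $[-1,1]$ into $j+1$ intervals. One of them, $I$, has $\mu(I)\le1/(j+1)<\theta$. Set
$$Q=\frac{L^2}{x-\xi_1},\qquad Q=\frac{L^2}{(x-\xi_i)(x-\xi_{i+1})}\qquad\text{or}\qquad Q=\frac{L^2}{\xi_j-x},$$
according as $I$ is $[-1,\xi_1]$, $[\xi_i,\xi_{i+1}]$ or $[\xi_j,1]$. Let $f=Q/Q_0$. Orthogonality gives $\nu_\infty(f)=0$.

Add to $I$ open neighbourhoods of all the $\xi_i$, small enough that its $\mu$-measure stays below $\theta$. Outside the enlarged set, $f\ge a$ for some $a>0$. For some $\delta>0$ and large $n$, this set contains at most $(1-\delta)d$ eigenvalues. Lemma 4.3 and (4.10) now give
$$a\le\nu'(f)\le\nu_R(f)+o(1)\to0,$$
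which is a contradiction.

(b) Choose $\delta$ small in terms of $\eta$, and put $\ell=\lfloor1/((1+7\delta)\theta)\rfloor$. For small $\theta$ we have $\ell\ge\ell_0(\delta)$ and $2N\ge(2-\eta)/\theta$. So we may take $Q=Q_0$ in Step 4, and then $T(1/s)=0$ for every $\rho\in\mathcal F$.

For large $n$ we have $(1+6\delta)\ell(d+2q)\le n$. By (4.9), there is a projection of rank $d+2q$ with $D_R(f_\rho(A))=O(n^{-1/2})$ on $\mathcal F$. Passing to the subprojection in (4.2) completes the proof. ∎

## 5. Conclusion and further discussion

We have determined how much AR(1) correlation an unrestricted design can conceal. If $p/n\to c<1/2$, it conceals none. For $1/2<c<1$, it can conceal finitely many parameter values, about $2/(1-c)$ of them when $c$ is near one. The threshold for concealing all of them is $n-p\sim(16G/\pi)\,n/\log n$. In particular, a design can leave $n^{1-o(1)}$ residual degrees of freedom and still allow no residual test any asymptotic power against AR(1) errors.

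The detection results need only bounded fourth moments, and they apply conditionally to random designs independent of the errors. The hiding results concern Gaussian errors, which suffices to rule out a power guarantee over any larger class. The hiding designs are specially constructed, so these results limit what can be promised for all designs and do not describe typical ones. They can, however, be made to contain an intercept, a trend, or any $o(n/\log n)$ prescribed regressors: in the proof of Theorem 2.3(i), choose the subprojection orthogonal to them.

Two questions remain open. We have not treated the critical case $K=4\Gamma(J)$, and for a general fixed $c\ge1/2$ we have not found the exact number of values that can be hidden.
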